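\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Low-Dimensional Adaptation of Rectified Flow:\\ An Estimation Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy, Rinaldo and Sarkar proved that the Euler sampler of rectified flow (RF) reaches total variation error $\eps$ in $O(k/\eps)$ steps, up to logarithmic factors, when the target has intrinsic dimension $k$ and the learned velocity is accurate. We give a short, self-contained proof of their theorem, for general time schedules and learned velocities. It uses no stochastic calculus, typical sets or posterior tail bounds. Instead, we compare the posterior mean with two explicit estimators and apply Gaussian integration by parts. The resulting bound is also stronger. The velocity error enters only through its $L^2$ norm and that of its Jacobian, and the small-step condition and the remainder terms disappear.
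\end{abstract}

\section{Introduction}

Rectified flow \cite{liu,lipman} turns Gaussian noise into a sample by solving an ordinary differential equation. Roy, Rinaldo and Sarkar \cite[Theorems 4.6 and 4.7]{rrs} showed that, on a time grid refined at both endpoints, the number of Euler steps it needs is linear in the intrinsic dimension of the target. Their proof adapts the analysis of denoising diffusion implicit models (DDIM) by Liang, Huang and Chen \cite{lhc}, and it has three laborious parts. The trace of the posterior covariance is bounded on a typical set, using tail estimates that go back to \cite{ly}. Its Frobenius norm is bounded by stochastic localization \cite{eldan,benton}, through It\^o's formula for the covariance process and a Gr\"onwall argument. The velocity error is handled by a further estimate from \cite{lhc}, which involves second derivatives.

Several other analyses are close to this one. Tang and Yan \cite{ty} obtain the same rate for DDIM without second derivatives. They also use typical sets, and their error measure includes the divergence of the score error and its inner product with the true score. Aghapour and Bayraktar \cite{ab} bound the minimum mean-square error (MMSE) by an entropy, using the I--MMSE identity. Their total variation analysis of a stochastic sampler rests, as ours does, on a pointwise lower bound for the density ratio of a deterministic map. Zhou, Zheng, Chen and Li \cite{zzcl} use a one-step density comparison for flow matching from non-Gaussian sources.

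We keep the outline of \cite{lhc,rrs}: add up one-step errors, cancel their first-order parts by convexity, and telescope as in \cite{benton}. Our contribution is to replace each of the three laborious parts by an argument of a few lines.
\begin{enumerate}
\item \textbf{Linear estimation in place of stochastic localization:} The integrand in the one-step total variation is at most one, so only a \emph{truncated} Frobenius norm of the posterior covariance matters. A single linear estimator bounds this quantity by the drop in MMSE over the step, whatever the step size (Lemma~\ref{lem:linear}).
\item \textbf{Least squares in place of typical sets:} With no Gr\"onwall argument to run, the trace of the covariance is needed only in expectation. That expectation is at most the risk of least squares over a net (Lemma~\ref{lem:net}).
\item \textbf{One Stein term in place of higher-order errors:} The velocity error contributes two first-order terms, which \cite{rrs,ty} bound separately. Together they form a Gaussian divergence, which is controlled by first derivatives alone (Lemma~\ref{lem:stein}).
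\end{enumerate}
The tools behind these lemmas are classical, and we claim novelty only for their use here. All three lemmas are proved in full.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\nabla f$ for the Jacobian of a vector field, and $\varphi$ for the density of $\mathcal N(0,I_d)$. The total variation distance between the laws of $V$ and $V'$ is $\TV(V,V')$. Constants hidden in $\lesssim$ depend only on $C_{\rm cover}$ in Assumption~\ref{as:dim}.

\section{Background and Preliminaries}

\subsection{Rectified flow}
Let $X$ have the target law $p_1$, with bounded support $\mathcal X\subseteq\R^d$ and mean $\mu_1$. Let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. For $0\le t<1$, the RF interpolation and its velocity are
\[
X_t=tX+(1-t)Z,\qquad
v_t(x)=\E[X-Z\mid X_t=x]=\frac{\E[X\mid X_t=x]-x}{1-t}.
\]
Fix $N\ge2$, a grid $0=t_0<\dots<t_N=1$, and continuously differentiable estimates $\widehat v_{t_i}$ of $v_{t_i}$. The Euler sampler is
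\begin{equation}\label{eq:euler}
Y_0\sim\mathcal N(0,I_d),\qquad
Y_{t_{i+1}}=Y_{t_i}+\eta_i\widehat v_{t_i}(Y_{t_i}),\qquad \eta_i=t_{i+1}-t_i .
\end{equation}

\subsection{Gaussian denoising}
For $r\ge0$, let $U_r=rX+Z$, with density $q_r(u)=\E\,\varphi(u-rX)$. Define
\[
m_r(u)=\E[X\mid U_r=u],\qquad \Sigma_r(u)=\Cov(X\mid U_r=u),\qquad M(r)=\E\Tr\Sigma_r(U_r).
\]
Thus $M(r)$ is the MMSE, the least value of $\E\|\widehat X-X\|^2$ over estimators $\widehat X$ based on $U_r$. The posterior is proportional to $\exp(r\langle u,x\rangle-r^2\|x\|^2/2)\,p_1(dx)$. Differentiating under the integral shows that $m_r$ is smooth and that $\nabla m_r=r\Sigma_r$.

\section{RF and Gaussian Denoising: An Estimation View}\label{sec:est}

\paragraph{The Euler step at unit noise.}
We use the rescaling familiar from DDIM \cite{ddim}. Put $r_i=t_i/(1-t_i)$, so that $X_{t_i}/(1-t_i)=U_{r_i}$. Since $r_{i+1}-r_i=\eta_i/\{(1-t_i)(1-t_{i+1})\}$, for $i\le N-2$ the update \eqref{eq:euler} sends $Y_{t_i}/(1-t_i)$ to $Y_{t_{i+1}}/(1-t_{i+1})$ by the map
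\begin{equation}\label{eq:T}
\begin{aligned}
T_i(u)&=u+(r_{i+1}-r_i)\,m_{r_i}(u)+e_i(u),\\
e_i(u)&=\frac{\eta_i}{1-t_{i+1}}\,(\widehat v_{t_i}-v_{t_i})\big((1-t_i)u\big).
\end{aligned}
\end{equation}
On the other hand, $U_{r_{i+1}}=U_{r_i}+(r_{i+1}-r_i)X$. So, apart from $e_i$, the Euler step replaces $X$ by its posterior mean. Three facts control the resulting error. Their proofs are in Appendix~\ref{app:lemmas}.

\paragraph{Least squares.}
The first is the standard risk bound for least squares over a finite class (see, e.g., \cite[Chapter 13]{wainwright}).

\begin{lemma}\label{lem:net}
If $K$ balls of radius $\epsilon_0$ cover $\mathcal X$, then $r^2M(r)\le 8\log K+2r^2\epsilon_0^2$ for all $r\ge0$.
\end{lemma}

\paragraph{Linear estimation.}
The second is a finite-step substitute for Eldan's identity $M'(r)=-2r\,\E\|\Sigma_r(U_r)\|_F^2$ \cite{eldan}. It follows from the usual linear (Kalman) update, applied conditionally on $U_r$. Treating stochastic localization as an estimation problem is in the spirit of \cite{em}.

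\begin{lemma}\label{lem:linear}
Let $0\le r<r'$ and $g=r'^2-r^2$. Then
\[
\E\min\{1,\ g^2\|\Sigma_r(U_r)\|_F^2\}\le 2g\,\big(M(r)-M(r')\big).
\]
In particular, $M$ is nonincreasing.
\end{lemma}

\paragraph{Gaussian integration by parts.}
The third is the inequality form of the second-order Stein formula \cite{stein,bz}.

\begin{lemma}\label{lem:stein}
For every continuously differentiable $f:\R^d\to\R^d$,
\[
\E\big(\langle Z,f(Z)\rangle-\Tr\nabla f(Z)\big)^2\le \E\|f(Z)\|^2+\E\|\nabla f(Z)\|_F^2 .
\]
\end{lemma}

\paragraph{The error of one step.}
The last two lemmas give the following bound, which is proved in Appendix~\ref{app:step}.

\begin{proposition}\label{prop:step}
Let $0\le r<r'$, $\Delta=r'-r$ and $g=r'^2-r^2$. Let $e:\R^d\to\R^d$ be continuously differentiable, and suppose that $T(u)=u+\Delta\, m_r(u)+e(u)$ is injective. Then
\begin{align*}
\TV\big(T(U_r),U_{r'}\big)\le{}& \tfrac12\Delta^2M(r)+8g\,\big(M(r)-M(r')\big)\\
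&+2\big(\E\|e(U_r)\|^2\big)^{1/2}+5\big(\E\|\nabla e(U_r)\|_F^2\big)^{1/2}.
\end{align*}
\end{proposition}

\section{Main Results}

Each of the assumptions below is among the hypotheses of \cite[Theorem 4.6]{rrs}.

\subsection{Low-dimensionality of the target}
\begin{assumption}[Low-dimensionality]\label{as:dim}
The support $\mathcal X$ is covered by $K$ balls of radius $\epsilon_0$, where $\log K\le C_{\rm cover}\,k\log N$ and $k\ge1$.
\end{assumption}
This already makes $\mathcal X$ bounded. We need no quantitative bound on its radius.

\subsection{Accuracy of the learned velocity}
For $0\le i\le N-2$, put
\[
(\eps_i^{\rm v})^2=\E\|(\widehat v_{t_i}-v_{t_i})(X_{t_i})\|^2,\qquad
(\eps_i^{\rm J})^2=\E\|\nabla(\widehat v_{t_i}-v_{t_i})(X_{t_i})\|_F^2 .
\]
\begin{assumption}[Velocity and Jacobian errors]\label{as:vel}
We have $\sum_{i=1}^{N-2}(\eps_i^{\rm v})^2\le N\eps_{\rm v}^2$ and $\sum_{i=1}^{N-2}(\eps_i^{\rm J})^2\le N\eps_{\rm J}^2$. Moreover,
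\begin{equation}\label{eq:mono}
\eta_i\,w^\top\nabla\widehat v_{t_i}(x)\,w\ge-\tfrac12\|w\|^2\qquad\text{for all }w,x\in\R^d,\ 0\le i\le N-2 .
\end{equation}
\end{assumption}
The quantity $\eps_{\rm J}$ is called $\eps_{\rm J,1}$ in \cite{rrs}.

\subsection{Convergence rate of the Euler sampler}
\begin{assumption}[Time schedule]\label{as:grid}
For some $\delta,h\in(0,1)$ we have $t_{N-1}\le1-\delta$ and, for $1\le i\le N-2$,
\[
\eta_i\le h\,t_i\quad\text{if }t_i\le\tfrac12,\qquad\quad \eta_i\le h\,(1-t_{i+1})\quad\text{if }t_i>\tfrac12 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:dim}--\ref{as:grid} with $\epsilon_0\le\delta/(1-\delta)$, the sampler \eqref{eq:euler} satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
\TV(X_{t_{N-1}},Y_{t_{N-1}})\lesssim{}&(h+Nh^2)\,k\log N+Nh\,(\eps_{\rm v}+\eps_{\rm J})\\
&+\eta_0^2\,\E\|X-\mu_1\|^2+\eta_0\,(\eps_0^{\rm v}+\eps_0^{\rm J}).
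\end{aligned}
\end{equation}
\end{theorem}

\noindent\textbf{Comparison with the original statement.}
Theorem~\ref{thm:main} implies \cite[Theorem 4.6]{rrs}. The bound there is \eqref{eq:main} with the last factor $\eta_0$ replaced by $1$, plus the nonnegative terms
\begin{align*}
&Nh^2(\eps_{\rm v}^2+\eps_{\rm J}^2)+\eta_0^2\big\{(\eps_0^{\rm v})^2+(\eps_0^{\rm J})^2\big\}
+Nh(\eps_{\rm J,2}+\eps_{\rm H})+\eps_0^{\rm J,2}+\eps_0^{\rm H}
+\frac{h+Nh^2}{\delta^2N^{10}}+\frac{h^3}{\delta^6N^9}.
\end{align*}
The labels ${\rm J,2}$ and ${\rm H}$ refer to the divergence of $\widehat v-v$ and to the gradient of that divergence. The original also assumes a polynomial bound on the radius of $\mathcal X$, the small-step condition $hk\log N\ll1$, and the finer resolution $\epsilon_0\ll\frac{\delta}{1-\delta}\min\{1,\sqrt{k\log N/d}\}$.

\paragraph{The geometric schedule.}
Let $N\ge4$ be even and $0<\delta\le1/N$. Define $h$ by $\delta(1+h)^{N/2-1}=1/2$. The U-shaped grid of \cite{rrs} is
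\begin{equation}\label{eq:geom}
t_j=1-t_{N-j}=\delta(1+h)^{j-1},\qquad 1\le j\le N/2 .
\end{equation}

\begin{theorem}\label{thm:geom}
On the grid \eqref{eq:geom} with $h<1$, under Assumptions~\ref{as:dim} and~\ref{as:vel} with $\epsilon_0\le\delta/(1-\delta)$,
\[
\TV(X_{t_{N-1}},Y_{t_{N-1}})\lesssim\frac{k\log^3(1/\delta)}{N}+\log(1/\delta)(\eps_{\rm v}+\eps_{\rm J})
+\delta^2\,\E\|X-\mu_1\|^2+\delta(\eps_0^{\rm v}+\eps_0^{\rm J}).
\]
\end{theorem}

\noindent\textbf{Iteration complexity.}
Taking $\delta=1/\max\{N,d\}$ recovers \cite[Theorem 4.7]{rrs}. With exact velocities and $\E\|X-\mu_1\|^2=O(d)$, the error is then $O(k/N)$ up to logarithmic factors.

\section{Conclusions}
The Euler error of RF is governed by the MMSE curve $M$. Linear estimation bounds each one-step error by a multiple of $M$ plus a multiple of its decrement. Least squares gives $r^2M(r)\lesssim k\log N$, and the sum telescopes.

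\medskip\noindent\textbf{Limitations.}
As in \cite{rrs}, the guarantee is for the iterate at time $t_{N-1}$ and requires an accurate Jacobian. When $\eta_0\le3/4$, the proof uses \eqref{eq:mono} only to make the Euler maps injective, but it does need injectivity. We do not revisit the stochastic sampler of \cite{rrs}, whose guarantee is obtained there by a separate reduction to \cite{lhc}.

\appendix
\section*{Appendix}
Appendix~\ref{app:main} proves the one-step bound and the two theorems. Appendix~\ref{app:lemmas} proves the three lemmas.

\section{Proof of main results}\label{app:main}

\subsection{Proof of the one-step bound (Proposition~\ref{prop:step})}\label{app:step}
We may assume that the right-hand side is finite. Write $U=U_r$. At a point $u$, abbreviate
\[
m=m_r(u),\qquad\Sigma=\Sigma_r(u),\qquad e=e(u),\qquad A=r\Delta\,\Sigma,\qquad J=\nabla e(u),
\]
so that $\nabla T(u)=I+A+J$.

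\paragraph{Step 1: Change of variables.}
Consider the open set
\[
G=\{u:\ \|A\|_F<\tfrac14,\ \|J\|_F<\tfrac14,\ \|e\|<1\}.
\]
On $G$ we have $\det\nabla T>0$, so the injective map $T$ is a diffeomorphism of $G$ onto its image. For $u\in G$, put $\rho(u)=q_{r'}(T(u))\det\nabla T(u)/q_r(u)$. For any Borel set $S$, changing variables gives $\mathbb P(U_{r'}\in S)\ge\int_{G\cap T^{-1}(S)}\rho\,q_r$. Hence
\[
\mathbb P(T(U)\in S)-\mathbb P(U_{r'}\in S)\le\mathbb P(U\notin G)+\int_{G\cap T^{-1}(S)}(1-\rho)\,q_r .
\]
Using $1-\rho\le-\log\rho$ and taking the supremum over $S$, we get
\begin{equation}\label{eq:tv}
\TV\big(T(U),U_{r'}\big)\le\int_{G^c}q_r+\int_G\max\{0,-\log\rho\}\,q_r .
\end{equation}

\paragraph{Step 2: The density ratio.}
Given $U=u$, we have $Z=u-rX$ and $T(u)-r'X=Z+W$, where $W=\Delta(m-X)+e$. By Bayes' rule,
\[
\frac{q_{r'}(T(u))}{q_r(u)}=\E\left[\frac{\varphi(Z+W)}{\varphi(Z)}\,\middle|\,U=u\right].
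\]
Write $Z=(u-rm)+r(m-X)$, and note that $m-X$ has conditional mean $0$ and covariance $\Sigma$. Jensen's inequality then gives
\begin{align*}
-\log\frac{q_{r'}(T(u))}{q_r(u)}
&\le\E\big[\langle Z,W\rangle+\tfrac12\|W\|^2\,\big|\,U=u\big]\\
&=\Tr A+\langle u-rm,e\rangle+\tfrac12\Delta^2\Tr\Sigma+\tfrac12\|e\|^2 .
\end{align*}
On $G$, the matrix $B=A+J$ has $\|B\|_F<1/2$. Since $|\Tr B^n|\le\|B\|_F^n$ for $n\ge2$,
\[
-\log\det(I+B)=\sum_{n\ge1}\frac{(-1)^n}{n}\Tr B^n\le-\Tr A-\Tr J+\|B\|_F^2 .
\]
Add the last two displays, so that $\Tr A$ cancels. With $D(u)=\langle u-rm,e\rangle-\Tr J$, we obtain on $G$
\begin{equation}\label{eq:rho}
-\log\rho\le\tfrac12\Delta^2\Tr\Sigma+2\|A\|_F^2+D+\tfrac12\|e\|^2+2\|J\|_F^2 .
\end{equation}

\paragraph{Step 3: Taking expectations.}
Define the nonnegative function
\[
\Psi(u)=\tfrac12\Delta^2\Tr\Sigma+\min\{1,16\|A\|_F^2\}+|D|+\|e\|+4\|J\|_F .
\]
On $G$ it dominates the right-hand side of \eqref{eq:rho}, and off $G$ it is at least $1$. So \eqref{eq:tv} gives $\TV(T(U),U_{r'})\le\E\Psi(U)$.

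The first term of $\Psi$ has mean $\Delta^2M(r)/2$. Since $2r\Delta\le g$, the second is at most $4\min\{1,g^2\|\Sigma\|_F^2\}$. By Lemma~\ref{lem:linear}, its mean is at most $8g(M(r)-M(r'))$. For the third, note that
\[
D(U)=\E\big[\langle Z,e(U)\rangle-\Tr\nabla e(U)\,\big|\,U\big].
\]
Jensen's inequality and Lemma~\ref{lem:stein}, applied conditionally on $X$ to $f(z)=e(rX+z)$, give
\[
\E|D(U)|\le\big(\E\|e(U)\|^2\big)^{1/2}+\big(\E\|\nabla e(U)\|_F^2\big)^{1/2}.
\]
Applying the Cauchy--Schwarz inequality to the last two terms of $\Psi$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Two trivial cases.}
If $h>1/2$, then $hk\log N\ge(\log2)/2$. If $\eta_0>3/4$, then \eqref{eq:mono} and $\nabla v_0=-I$ give $\eta_0\eps_0^{\rm J}\ge\eta_0-1/2>1/4$. In both cases \eqref{eq:main} holds because $\TV\le1$. So assume $h\le1/2$ and $\eta_0\le3/4$.

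\paragraph{Step 2: Adding the one-step errors.}
By \eqref{eq:mono}, the map $\Phi(x)=x+\eta_i\widehat v_{t_i}(x)$ satisfies $\langle\Phi(x)-\Phi(y),x-y\rangle\ge\|x-y\|^2/2$. Hence $\Phi$ is injective, and so is its rescaling $T_i$ in \eqref{eq:T}. Applying a common map cannot increase total variation, so the triangle inequality gives
\[
\TV(X_{t_{i+1}},Y_{t_{i+1}})\le\TV(X_{t_i},Y_{t_i})+\TV\big(T_i(U_{r_i}),U_{r_{i+1}}\big).
\]
Put $\Delta_i=r_{i+1}-r_i$, $g_i=r_{i+1}^2-r_i^2$, $b_i=\eta_i/(1-t_{i+1})$ and $M_i=M(r_i)$. Since $X_0$ and $Y_0$ have the same law, Proposition~\ref{prop:step} yields
\begin{equation}\label{eq:sum}
\TV(X_{t_{N-1}},Y_{t_{N-1}})\le8\sum_{i=0}^{N-2}\Big\{\Delta_i^2M_i+g_i(M_i-M_{i+1})+b_i(\eps_i^{\rm v}+\eps_i^{\rm J})\Big\}.
\end{equation}
For $i=0$ we have $\Delta_0=\sqrt{g_0}=b_0=r_1\le4\eta_0$ and $M_0=\E\|X-\mu_1\|^2$. This summand gives the second line of \eqref{eq:main}.

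\paragraph{Step 3: Telescoping.}
Let $1\le i\le N-2$. If $t_i\le1/2$, then $t_{i+1}\le3/4$. Thus, in both cases of Assumption~\ref{as:grid},
\[
b_i\le\frac{\Delta_i}{r_i}=\frac{\eta_i}{t_i(1-t_{i+1})}\le4h,
\qquad\text{and so}\qquad g_i=\Delta_i(2r_i+\Delta_i)\le16h\,r_i^2 .
\]
For $j\le N-1$ we have $r_j\epsilon_0\le1$, so Lemma~\ref{lem:net} gives
\[
F_j:=r_j^2M_j\le L:=8\log K+2\lesssim k\log N .
\]
Therefore $\Delta_i^2M_i\le16h^2L$ and $g_iM_{i+1}\le16hL$. Since $M_i\ge M_{i+1}$,
\begin{align*}
g_i(M_i-M_{i+1})\le16h\,r_i^2(M_i-M_{i+1})
&=16h\,(F_i-F_{i+1}+g_iM_{i+1})\\
&\le16h\,(F_i-F_{i+1})+256h^2L .
\end{align*}
Over $1\le i\le N-2$, the first two terms in the braces of \eqref{eq:sum} thus sum to at most $(16h+272Nh^2)L$. By Cauchy--Schwarz, the third sums to at most $4Nh(\eps_{\rm v}+\eps_{\rm J})$. This gives the first line of \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:geom}}
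Let $1\le i\le N-2$. On the grid \eqref{eq:geom}, $\eta_i=ht_i$ if $t_i<1/2$, and $\eta_i=h(1-t_{i+1})\le ht_i$ if $t_i\ge1/2$. So Assumption~\ref{as:grid} holds, and $\eta_0=\delta$. Since $h<1$,
\[
h\le2\log(1+h)=\frac{4\log(1/(2\delta))}{N-2}\le\frac{8\log(1/\delta)}{N}.
\]
Substitute this in \eqref{eq:main} and use $1\le\log N\le\log(1/\delta)$. \qed

\section{Proof of the lemmas on Gaussian denoising (Section~\ref{sec:est})}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:net}}
Let $x_1,\dots,x_K$ be the centers of the balls. Put $w_j=r(x_j-X)$ and $\xi_j=\frac12\langle Z,w_j\rangle-\frac18\|w_j\|^2$. Conditioning on $X$ shows that $\E\exp(\xi_j)=1$, so
\[
\E\max_j\xi_j\le\log\sum_j\E\exp(\xi_j)=\log K .
\]
Let the index $a$ minimize $\|U_r-rx_j\|=\|Z-w_j\|$, and let $b$ minimize $\|x_j-X\|$, with ties going to the smaller index. The inequality $\|Z-w_a\|^2\le\|Z-w_b\|^2$ rearranges to
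\[
\|w_a\|^2\le8\xi_a+2\|w_b\|^2-4\langle Z,w_b\rangle .
\]
The vector $w_b$ is independent of $Z$ and has norm at most $r\epsilon_0$. Since $x_a$ is a function of $U_r$, we conclude that $r^2M(r)\le\E\|w_a\|^2\le8\log K+2r^2\epsilon_0^2$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}
Take a second observation $V=\sqrt g\,X+Z'$, where $Z'\sim\mathcal N(0,I_d)$ is independent of $(X,Z)$. A rotation turns $(U_r,V)$ into the pair
\[
\frac{rU_r+\sqrt g\,V}{r'}=r'X+\frac{rZ+\sqrt g\,Z'}{r'},\qquad
\frac{\sqrt g\,U_r-rV}{r'}=\frac{\sqrt g\,Z-rZ'}{r'} .
\]
The two noise vectors are standard Gaussian and are independent of each other and of $X$. So the MMSE of $X$ given $(U_r,V)$ is $M(r')$.

Write $m=m_r(U_r)$, $\Sigma=\Sigma_r(U_r)$ and $Q=(I+g\Sigma)^{-1}$. The estimator $\widehat X=m+\sqrt g\,\Sigma Q\,(V-\sqrt g\,m)$ has error
\[
X-\widehat X=Q(X-m)-\sqrt g\,\Sigma QZ' .
\]
Given $U_r$, its mean square is $\Tr(Q^2\Sigma)+g\Tr(Q^2\Sigma^2)=\Tr(Q\Sigma)$. Hence $M(r')\le\E\Tr(Q\Sigma)$. In terms of the eigenvalues $\lambda_j\ge0$ of $g\Sigma$, this gives
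\[
g\big(M(r)-M(r')\big)\ge\E\sum_j\frac{\lambda_j^2}{1+\lambda_j}
\ge\frac12\,\E\sum_j\min\{1,\lambda_j^2\}
\ge\frac12\,\E\min\Big\{1,\sum_j\lambda_j^2\Big\}.
\]
Finally, $\sum_j\lambda_j^2=g^2\|\Sigma\|_F^2$. \qed

\subsection{Proof of Lemma~\ref{lem:stein}}
Put $\mathcal Sf(z)=\langle z,f(z)\rangle-\Tr\nabla f(z)$. In the expectations below, all functions are evaluated at $Z$. Suppose first that $f$ is smooth and compactly supported. Integration by parts gives $\E[\psi\,\mathcal Sf]=\E\langle\nabla\psi,f\rangle$ for smooth scalar $\psi$, and differentiation gives $\partial_j\mathcal Sf=f_j+\mathcal S(\partial_jf)$. Therefore
\[
\E(\mathcal Sf)^2=\sum_j\E\big[f_j\,\big(f_j+\mathcal S(\partial_jf)\big)\big]
=\E\|f\|^2+\sum_{j,l}\E[\partial_lf_j\,\partial_jf_l]
\le\E\|f\|^2+\E\|\nabla f\|_F^2 .
\]
For general $f$, we may assume that the right-hand side is finite. Cutting off and mollifying gives smooth, compactly supported $f^{(n)}$ with $(f^{(n)},\nabla f^{(n)})\to(f,\nabla f)$ in $L^2(\varphi)$, and almost everywhere along a subsequence. Fatou's lemma extends the inequality to $f$. \qed

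\end{document}
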